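# A COUNTING PROOF OF THE STRONG CONVERGENCE OF NEAREST NEIGHBOR ESTIMATES OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $f$ be a bounded Borel function on the real line, observed at $n$ independent points drawn from an arbitrary probability measure $\mu$. Devroye (1981) proved that the nearest neighbor interpolant of $f$ converges to $f$ in $L^1(\mu)$ almost surely. We give a short proof that needs only the inner regularity of $\mu$, a union bound and the Borel–Cantelli lemma. Atoms require no separate treatment. The same argument gives an exponential bound, in any dimension and for any way of breaking ties.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent with law $\mu$ on $R^1$. Write $N_n(x)$ for the point among $X_1,\ldots,X_n$ that is nearest to $x$, and $A_{ni}$ for the set of $x$ that select the index $i$. Ties may be broken by any measurable rule, such as Devroye's, which prefers the leftmost point and then the smallest index. The nearest neighbor estimate of $I=\int f\,d\mu$ is $I_n=\sum_{i=1}^n f(X_i)\,\mu(A_{ni})$. Its error is controlled by

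$$\Delta_n=\sum_{i=1}^n\int_{A_{ni}}|f(X_i)-f(x)|\,\mu(dx)=\int|f(N_n(x))-f(x)|\,\mu(dx).$$

Convergence in probability is due to Stone (1977). Our purpose is to give a simple proof of the strong version.

**Theorem 1** (Devroye, 1981). *For every Borel probability measure $\mu$ on $R^1$ and every Borel function $f$ with $|f|\le c<\infty$,*

$$|I_n-I|\le\Delta_n\to0\quad\text{a.s. as } n\to\infty. \tag{1}$$

The original proof, the only one we know of for arbitrary $\mu$, splits $\mu$ into two parts. The nonatomic part is treated by conditioning on alternate order statistics, together with a moment inequality, the Lebesgue density theorem and a result on maximal spacings. The atoms are treated with the exponential representation of spacings, large deviation bounds and the subadditive ergodic theorem. Among later results, the strong consistency theorem of Devroye, Györfi, Krzyżak and Lugosi (1994) requires the number of neighbors to tend to infinity. Penrose (2007) obtains strong laws for Voronoi estimates of sets by stabilization methods, for samples with a density.

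Our proof combines two known ideas. The first is to discard a small set, outside which $f$ is regular, and to bound the influence of the sample points that fall in it. This is in the spirit of Stone (1977), and it is explicit in Dasgupta and So (2024), who study time-averaged errors. The second is the union bound over subsamples known as sample compression (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). It has been applied to rules that retain only part of the data, in the tradition of Hart (1968); see Devroye, Györfi and Lugosi (1996, Chapter 19) and Kontorovich, Sabato and Weiss (2017).

What we add is Lemma 1, which uses the second idea to carry out the first. The region influenced by the discarded set lies in a set that contains no sample point and is determined by few of them. Such a set is unlikely to have large mass.

Section 2 contains the whole proof of Theorem 1. Sections 3 and 4 give an application and an extension.

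## 2. PROOFS

**Lemma 1.** *Let $0<t<1/3$, let $B$ be a Borel set with $\mu(B)\le t^3$, and put $H_n=\{x\notin B: N_n(x)\in B\}$. Then*

$$P(\mu(H_n)>3t)\le(1-t)^n .$$

**Proof of Lemma 1.**

For disjoint $S,T\subset\{1,\ldots,n\}$, define

$$H(S,T)=\bigcup_{i\in S}\{x\notin B:\ |x-X_i|\le|x-X_j|\text{ for all } j\in T\}.$$

Call $(S,T)$ a *witness* if

(i) $|T|\le2|S|$, and $X_i\in B$ for all $i\in S$;

(ii) $\mu(H(S,T))>3t$;

(iii) $H(S,T)$ contains none of $X_1,\ldots,X_n$.

If $\mu(H_n)>3t$, then a witness exists. Take $S=\{i\le n: X_i\in B\}$. For each $i\in S$ and each side of $X_i$, put in $T$ the index of one closest sample point on that side that is outside $B$, if there is any. Then (i) holds, and (ii) holds because $H_n\subset H(S,T)$. For (iii), let $X_k\notin B$ and $i\in S$. The point $X_j$ chosen on the side of $X_i$ that contains $X_k$ satisfies $X_i<X_j\le X_k$ or $X_k\le X_j<X_i$. Hence $|X_k-X_j|<|X_k-X_i|$, and since $i\in S$ was arbitrary, $X_k\notin H(S,T)$.

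Now fix a nonrandom disjoint pair $(S,T)$ with $|T|\le2|S|$. Conditions (i) and (ii), and the set $H(S,T)$, depend only on the points indexed by $S\cup T$, and (i) has probability at most $t^{3|S|}$. Given these points, when (ii) holds, the other points avoid $H(S,T)$ independently, each with probability at most $1-3t$. So $(S,T)$ is a witness with probability at most

$$t^{3|S|}(1-3t)^{n-|S|-|T|}\le t^{|S|}\,t^{|T|}\,(1-3t)^{n-|S|-|T|}. \tag{2}$$

The sum of the right-hand side over all disjoint pairs $(S,T)$ is $(t+t+1-3t)^n=(1-t)^n$. ∎

**Proof of Theorem 1.**

The inequality in (1) is the triangle inequality. Fix $0<t<1/3$. Only finitely many of the sets $\{jt\le f<(j+1)t\}$, $j$ an integer, are nonempty. By inner regularity, we can choose a compact subset of each so that their union $K$ has $\mu(K^c)\le t^3$. Disjoint compact sets are at positive distance, so there is an $r>0$ such that

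$$|f(x)-f(y)|\le t\quad\text{whenever } x,y\in K,\ |x-y|\le r. \tag{3}$$

Cut $K$ into finitely many Borel pieces of diameter at most $r$, and let $p_1,\ldots,p_m$ be the masses of those that are not $\mu$-null. Define $H_n$ as in Lemma 1, with $B=K^c$.

Suppose that each of these $m$ pieces contains one of $X_1,\ldots,X_n$. Then $|N_n(x)-x|\le r$ for $\mu$-almost all $x\in K$. Also, $N_n(x)\in K$ for $x\in K\setminus H_n$. Using (3) on $K\setminus H_n$ and the bound $2c$ elsewhere, we get $\Delta_n\le t+2c\,(t^3+\mu(H_n))$. Therefore, by Lemma 1,

$$P\big(\Delta_n>t+2c(t^3+3t)\big)\le(1-t)^n+\sum_{j=1}^m(1-p_j)^n. \tag{4}$$

The right-hand side is summable in $n$, so the Borel–Cantelli lemma gives $\limsup_n\Delta_n\le t+2c(t^3+3t)$ a.s. Let $t\downarrow0$ along a sequence. ∎

## 3. THE NEAREST NEIGHBOR RULE

Attach labels $Y_i\in\{0,1\}$ to the sample so that the pairs $(X_i,Y_i)$ are independent and identically distributed, and let $\eta(x)=P(Y_1=1\mid X_1=x)$. The nearest neighbor rule predicts $Y_i$ on $A_{ni}$. Let $L_n$ be its probability of error on a new pair, given the data. Cover and Hart (1967) identified the limit of $E(L_n)$ under regularity conditions. For completeness we deduce Devroye's strong version. We follow his decomposition, with Hoeffding's inequality in place of a moment bound.

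**Theorem 2** (Devroye, 1981). *If $\mu$ is a nonatomic probability measure on $R^1$, then $L_n\to L=2\int\eta(1-\eta)\,d\mu$ a.s.*

**Proof of Theorem 2.**

Put $w_i=\int_{A_{ni}}(1-2\eta)\,d\mu$. Then $L_n=\int\eta\,d\mu+\sum_i w_iY_i$, while $L=\int\eta\,d\mu+\int\eta(1-2\eta)\,d\mu$. Hence

$$|L_n-L|\le\Big|\sum_i w_i(Y_i-\eta(X_i))\Big|+\int|\eta(N_n(x))-\eta(x)|\,\mu(dx). \tag{5}$$

The integral tends to $0$ a.s. by Theorem 1. Given $X_1,\ldots,X_n$, the summands are independent, centered and confined to intervals of lengths $|w_i|$. By the inequality of Hoeffding (1963), their sum exceeds $\varepsilon$ in absolute value with conditional probability at most $2\exp(-2\varepsilon^2/\sum_i w_i^2)$.

Divide the line into $k=\lceil\sqrt n\,\rceil$ intervals of mass $1/k$. If each contains a sample point, then every $A_{ni}$ meets at most three of them, so $\sum_i w_i^2\le\max_i\mu(A_{ni})\le3/k$. Thus the first term in (5) exceeds $\varepsilon$ with probability at most $ke^{-n/k}+2e^{-2\varepsilon^2k/3}$. This is summable in $n$ for every $\varepsilon>0$, and the Borel–Cantelli lemma applies. ∎

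## 4. REFINEMENTS

Section 2 used the line only through the fact that a point has two sides. In $R^d$ the cones of Stone (1977) take their place.

**Theorem 3.** *Let $\mu$ be a Borel probability measure on Euclidean $R^d$, let $f$ be a bounded Borel function, and let ties be broken by any measurable rule. For every $\varepsilon>0$ there are $a,b>0$, depending only on $\varepsilon$, $f$ and $\mu$, such that $P(\Delta_n>\varepsilon)\le ae^{-bn}$ for all $n$.*

**Proof of Theorem 3.**

By compactness of the unit sphere, $R^d\setminus\{0\}$ can be partitioned into a finite number $\gamma\ge2$ of cones, within each of which all angles are less than $\pi/3$. If $u,v$ lie in the same cone and $|u|\le|v|$, then

$$|v-u|^2<|v|^2+|u|^2-|u||v|\le|v|^2. \tag{6}$$

In Lemma 1, assume $\mu(B)\le t^{1+\gamma}$ and allow $|T|\le\gamma|S|$ in (i). To form $T$, choose for each $i\in S$ and each cone $C$ one sample point in $(X_i+C)\setminus B$ closest to $X_i$, if there is any. Then (iii) follows from (6) with $u=X_j-X_i$ and $v=X_k-X_i$. Since $t^{(1+\gamma)|S|}\le t^{|S|+|T|}$, the right-hand side of (2) is unchanged, and so is the conclusion of the lemma.

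The proof of Theorem 1, with $K$ chosen so that $\mu(K^c)\le t^{1+\gamma}\le t^3$, again gives (4). It remains to take $t$ so small that $t+2c(t^3+3t)\le\varepsilon$, where $c=\sup|f|$. ∎

Exponential bounds for the error probability of the nearest neighbor rule were studied by Fritz (1975) and Bai (1985). We record Theorem 3 to show the reach of the argument and make no claim of priority for it.

## 5. REFERENCES

[1] Bai, Z.D., "Exponential bound for error probability in NN-discrimination", Technical Report 85-15, Center for Multivariate Analysis, University of Pittsburgh, 1985.

[2] Cover, T.M. and Hart, P.E., "Nearest neighbor pattern classification", IEEE Transactions on Information Theory 13, 21-27, 1967.

[3] Dasgupta, S. and So, G., "Online consistency of the nearest neighbor rule", Advances in Neural Information Processing Systems 37, 2024; arXiv:2410.23644.

[4] Devroye, L., "The strong convergence of empirical nearest neighbor estimates of integrals", in Statistics and Related Topics (M. Csörgö, D.A. Dawson, J.N.K. Rao and A.K.Md.E. Saleh, eds.), North-Holland, Amsterdam, 1981.

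[5] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G., "On the strong universal consistency of nearest neighbor regression function estimates", Annals of Statistics 22, 1371-1385, 1994.

[6] Devroye, L., Györfi, L. and Lugosi, G., A Probabilistic Theory of Pattern Recognition, Springer-Verlag, New York, 1996.

[7] Floyd, S. and Warmuth, M., "Sample compression, learnability, and the Vapnik-Chervonenkis dimension", Machine Learning 21, 269-304, 1995.

[8] Fritz, J., "Distribution-free exponential error bound for nearest neighbor pattern classification", IEEE Transactions on Information Theory 21, 552-557, 1975.

[9] Hart, P.E., "The condensed nearest neighbor rule", IEEE Transactions on Information Theory 14, 515-516, 1968.

[10] Hoeffding, W., "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association 58, 13-30, 1963.

[11] Kontorovich, A., Sabato, S. and Weiss, R., "Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions", Advances in Neural Information Processing Systems 30, 2017; arXiv:1705.08184.

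[12] Littlestone, N. and Warmuth, M., "Relating data compression and learnability", manuscript, University of California, Santa Cruz, 1986.

[13] Penrose, M.D., "Laws of large numbers in stochastic geometry with statistical applications", Bernoulli 13, 1124-1150, 2007.

[14] Stone, C.J., "Consistent nonparametric regression", Annals of Statistics 5, 595-645, 1977.
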